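\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\gto}{\stackrel{g}{\to}}
\newcommand{\hto}{\stackrel{h}{\to}}
\newcommand{\cli}{c\mbox{-}\!\liminf\nolimits_k}

\begin{document}

\title{Graphical Limits of Dynamic Programming Models:\\ Stability on the Line and Memory in Higher Dimensions}
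\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-stage optimization problem, graphical convergence of bounded feasible mappings yields hypo-convergence of the value functions. The known extension to dynamic programming assumes in addition that every feasible path can be approximated. This paper studies what happens without that assumption, for convex-valued constraints on a convex body in $\R^m$. We characterize, in every dimension, the continuous constraint mappings for which the assumption is automatic. If no feasible set is a singleton, it is always automatic for $m=1$ and never for $m\ge2$. For $m\ge2$ we determine all limits of the sets of feasible paths along approximations that keep a given continuous policy asymptotically feasible. These limits are models with memory. The corresponding limits of discounted value functions are exactly the upper semicontinuous subsolutions of Bellman's equation that satisfy two explicit lower bounds. For $m=1$, in contrast, every limit is memoryless outside a countable set of states.
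\end{abstract}

\section{Introduction}

In the deterministic dynamic programming model~\cite{SL89}, one maximizes $\sum_j\beta^jv(y_j,y_{j+1})$ over the paths with $y_{j+1}\in\Gamma(y_j)$. Bellman's equation holds because a feasible past that ends at a state can be joined to any feasible future that starts there. We ask whether this property survives when $\Gamma$ is approximated by mappings $\Gamma_k$ in the sense of graphs.

The stability of parametric problems under variational convergence was studied by Lignola and Morgan~\cite{LM92} and recently by Cotrina, Fierro and L\'opez~\cite{CFL26}. For a single stage, graphical convergence of bounded feasible mappings gives hypo-convergence of the value functions~\cite[Theorem~3.2]{CFL26}. For $T$ stages, the same conclusion is obtained in~\cite[Theorem~4.3]{CFL26} under a further hypothesis, which we call $(\Theta_T)$: each $\Gamma$-path with $T$ steps is a limit of $\Gamma_k$-paths. This suggests two questions. When does $(\Theta_T)$ follow from graphical convergence? When it fails, what do the models converge to?

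The answers depend on the dimension, as a simple construction indicates. On $X=[0,1]^2$, choose finitely many pairs $(p_i,z_i)$, nearly dense in $X\times X$, such that the $p_i$ are distinct and lie on none of the segments $[0,z_j]$. Allow the moves from $p_i$ to $[0,z_i]$, and from any other state only to $0$. This mapping is convex-valued and its graph is nearly all of $X\times X$, yet after the first move the only possibility is $0$. On the line the construction is impossible, because segments have interior points.

We work with convex-valued mappings on a convex body in $\R^m$ and prove four theorems.
\begin{itemize}
\item For $m\ge2$, Theorem~\ref{thm:closure} describes all limits of path sets along sequences that keep a given continuous policy asymptotically feasible.
\item For $m=1$, Theorem~\ref{thm:line} shows that in every limit, pasts and futures can be joined at all but countably many states.
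\item For every $m$, Theorem~\ref{thm:stable} characterizes the continuous $\Gamma$ for which graphical convergence implies $(\Theta_T)$ for all $T$. These are also exactly the $\Gamma$ whose value functions are always stable. For $m\ge2$, no path of such a model can involve two decisions.
\item For $m\ge2$, Theorem~\ref{thm:values} describes all hypo-limits of the discounted value functions in the setting of Theorem~\ref{thm:closure}. Bellman's equation degenerates into an inequality.
\end{itemize}

Earlier approximation results for dynamic programs give sufficient conditions for recovering the original model. Langen~\cite{La81} and \cite[Theorem~4.2]{CFL26} use continuous convergence, while Keehan and Royset~\cite{KR25} use equi-semicontinuity. In continuum theory, Bani\v{c} et al.~\cite{BCMM10} and Kelly and Meddaugh~\cite{KM15} give conditions under which convergence of graphs implies convergence of inverse limits, that is, of the sets of backward paths. We know of no earlier description of the other possible limits, or of the role of the dimension. That weak limits of memoryless equations may have memory is familiar from homogenization~\cite{Ta90}. Our tools are classical: stable values~\cite{HW41}, approximation of convex-valued mappings in the sense of graphs~\cite{Be88,Ce69}, and chains of covering intervals as in~\cite{LY75}.

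Section~\ref{sec:2} contains the notation and the facts on stable values that we need. Section~\ref{sec:3} proves the results on path sets and the characterization of stability. Section~\ref{sec:4} applies them to discounted and to finite-horizon models, and Section~\ref{sec:5} states what remains open.

\section{Notation and preliminaries}\label{sec:2}

We write $\B(z,r)$ for a closed Euclidean ball, $[x,z]$ for a segment, $\|\cdot\|$ for the supremum norm of a function, and $\N_0=\N\cup\{0\}$. Limits of sets are taken in the sense of Painlev\'e--Kuratowski~\cite{RW09}. In a compact metric space, every sequence of sets has a convergent subsequence, limits commute with continuous images, and convergence of nonempty closed sets is convergence in the Hausdorff distance.

\begin{quote}
{\sc Assumption:} The set $X\subset\R^m$ is compact and convex, with nonempty interior. The discount factor $\beta\in\,]0,1]$ is fixed, the return $v\colon X\times X\to\R$ is continuous, and $v^k\to v$ uniformly. The horizon $T=\infty$ is allowed only if $\beta<1$.
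\end{quote}

Open subsets of $X$ are relatively open, whereas $\inte$ and $\partial$ refer to $\R^m$. We denote by $\G$ the class of multifunctions $X\tos X$ with closed graph and nonempty convex values. They are upper semicontinuous and map connected sets onto connected sets. A member of $\G$ is continuous if it is also lower semicontinuous. In that case it has a continuous selection through any finitely many points of its graph that lie over distinct states: interpolate these points by a continuous function and project onto the values of the multifunction.

We write $\Gamma_k\gto\Gamma$ if $\gph\Gamma_k\to\gph\Gamma$. For functions on $X$, we write $w^k\hto w$ if for each $y$ one has $\limsup_kw^k(y^k)\le w(y)$ for all $y^k\to y$, and $w^k(y^k)\to w(y)$ for some $y^k\to y$. As in~\cite{CFL26}, the continuous inner limit is
\[
(\cli\Gamma_k)(y):=\bigcap\nolimits_{\{y^k\to y\}}\liminf\nolimits_k\Gamma_k(y^k).
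\]

A path is an element $\omega=(\omega_0,\omega_1,\dots)$ of the compact metrizable space $X^{\N_0}$. We set $\sigma\omega=(\omega_1,\omega_2,\dots)$, $(y,\omega)=(y,\omega_0,\omega_1,\dots)$ and $\pi_T\omega=(\omega_0,\dots,\omega_T)$. The distance between two finite paths is the largest distance between corresponding states. Let
\[
\PP(\Gamma):=\{\omega\colon \omega_{j+1}\in\Gamma(\omega_j)\mbox{ for all }j\},\qquad
J_T(\omega):=\sum\nolimits_{j<T}\beta^jv(\omega_j,\omega_{j+1}).
\]
For a compact set of paths $\Omega$ with $\pi_0\Omega=X$, we put
\[
\mu_T^\Omega(y):=\max\{J_T(\omega)\colon\omega\in\Omega,\ \omega_0=y\}.
\]
The value function of the model $(\Gamma,v)$ is $\mu_T:=\mu_T^{\PP(\Gamma)}$. That of $(\Gamma_k,v^k)$, defined with a supremum, is $\mu_T^k$. After repeated coordinates are deleted, the extra hypothesis of~\cite[Theorem~4.3]{CFL26} reads
\begin{equation}\tag{$\Theta_T$}
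\pi_T\PP(\Gamma)\subset\liminf\nolimits_k\pi_T\PP(\Gamma_k).
\end{equation}
If $\Gamma_k\gto\Gamma$, then $\limsup_k\PP(\Gamma_k)\subset\PP(\Gamma)$. In that case $(\Theta_T)$ holds for all $T\in\N$ iff $\PP(\Gamma_k)\to\PP(\Gamma)$.

The first proposition is the argument of~\cite[Theorem~3.2$(b)$]{CFL26}, applied to paths.

\begin{proposition}\label{prop:hypo}
Let $\Gamma_k\in\G$ and $\PP(\Gamma_k)\to\Omega$. Then $\pi_0\Omega=X$, $\sigma\Omega\subset\Omega$, $\gph\Gamma_k\to\pi_1\Omega$, and $\mu_T^k\hto\mu_T^\Omega$ for every $T$.
\end{proposition}

\begin{proof}
The first three assertions follow by taking continuous images. For the last, uniform convergence allows us to assume $v^k=v$. If $y^k\to y$, every subsequence of optimal $\Gamma_k$-paths from $y^k$ has a cluster point in $\Omega$ that starts at $y$. Hence $\limsup_k\mu_T^k(y^k)\le\mu_T^\Omega(y)$. If $\omega$ attains $\mu_T^\Omega(y)$, take $\omega^k\in\PP(\Gamma_k)$ converging to $\omega$. Then $\mu_T^k(\omega_0^k)\ge J_T(\omega^k)\to\mu_T^\Omega(y)$.
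\end{proof}

A \emph{policy} is a continuous function $g\colon X\to X$, and the $g$-orbit of $y$ is the path $(y,g(y),g^2(y),\dots)$.

\begin{definition}[{\cite[Chapter~VI]{HW41}}]
Let $g$ be a policy and $K\subset X$ be compact. A point $z$ is a \emph{stable value} of $g|_K$, with constant $\rho>0$, if $z\in h(K)$ for every continuous $h\colon K\to\R^m$ with $\|h-g|_K\|\le\rho$.
\end{definition}

The following facts are standard, and we include their short proofs.

\begin{proposition}\label{prop:sv}
Let $g$ be a policy and $K,K'\subset X$ be compact.
\begin{description}
\item[$(a)$] Let $z$ be a stable value of $g|_K$ with constant $3\rho$. If $G\colon K\tos\R^m$ has closed graph and nonempty convex values $G(y)\subset\B(g(y),\rho)$, then $\B(z,\rho)\subset G(K)$. In particular, $z\in\inte g(K)$.
\item[$(b)$] If $z$ is a stable value of $g|_{K'}$ and $K'\cap g^{-1}(z)\subset\inte K$, then $z$ is a stable value of $g|_K$.
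\item[$(c)$] Let $Q\subset\R^m$ be an open cube. If some $z\in Q$ is not a stable value of $g|_K$, then there is a continuous function $K\to\partial Q$ that agrees with $g$ on $K\cap g^{-1}(\partial Q)$.
\end{description}
\end{proposition}

\begin{proof}
$(a)$ By Cellina's theorem~\cite{Ce69}, for each $\delta>0$ there is a continuous $h\colon K\to\R^m$ whose graph lies in the $\delta$-neighborhood of $\gph G$. For small $\delta$, uniform continuity of $g$ gives $\|h-g|_K\|\le2\rho$. If $z'\in\B(z,\rho)$, then $h+z-z'$ takes the value $z$, so $h$ takes the value $z'$. Let $\delta\to0$ and use the compactness of $\gph G$.

$(b)$ Take a constant $\rho$ for $g|_{K'}$ so small that $|g-z|>\rho$ on $K'\setminus\inte K$. Let $h$ be continuous on $K$ with $\|h-g|_K\|\le\rho$. By Tietze's theorem, followed by projection onto $\B(0,\rho)$, the difference $h-g$ extends to $X$ with the same bound. The resulting extension of $h$ takes the value $z$ at a point of $K'$, and this point must lie in $\inte K$.

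$(c)$ Let $2\rho$ be the distance from $z$ to $\partial Q$. Take a continuous $h$ on $K$ that omits $z$, with $\|h-g|_K\|\le\rho$. Let $\lambda\colon K\to[0,1]$ be continuous, equal to $1$ where $|g-z|\le\rho$ and to $0$ where $|g-z|\ge2\rho$. Then $g+\lambda(h-g)$ omits $z$ and equals $g$ on $K\cap g^{-1}(\partial Q)$. Compose it with the radial projection from $z$ onto $\partial Q$.
\end{proof}

We next describe the operation of following a path for some time and then falling back on a policy $g$. For $\tau=n+t$ with $n\in\N_0$ and $0\le t<1$, let
\[
F_\tau\omega:=(\omega_0,\dots,\omega_n,x,g(x),g^2(x),\dots),\quad\mbox{where }x=(1-t)g(\omega_n)+t\omega_{n+1},
\]
and let $F_\infty\omega:=\omega$. Thus $F_0\omega$ is the $g$-orbit of $\omega_0$, and $F_\tau\omega$ is continuous in $(\tau,\omega)\in[0,\infty]\times X^{\N_0}$. Directly from the definition,
\begin{align}
&F_{\tau'}F_\tau\omega\in\{F_{\tau''}\omega\colon\tau''\le\tau\}\quad\mbox{for all }\tau,\tau',\label{eq:F1}\\
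&\sigma^iF_\tau\omega=F_{\tau-i}\sigma^i\omega\ \mbox{ if }i\le\tau,\qquad\sigma^iF_\tau\omega\mbox{ is a $g$-orbit if }i>\tau,\label{eq:F2}\\
&F_\tau(y,\omega)=(y,F_{\max\{\tau-1,0\}}\omega)\quad\mbox{if }g(y)=\omega_0.\label{eq:F3}
\end{align}
If $g$ is a selection of $\Gamma\in\G$, then $F_\tau\PP(\Gamma)\subset\PP(\Gamma)$ by convexity.

\begin{definition}
Let $g$ be a policy. A sequence $\{\Gamma_k\}$ \emph{retains} $g$ if $g(y)\in(\cli\Gamma_k)(y)$ for all $y$, or equivalently if $\sup_y\operatorname{dist}(g(y),\Gamma_k(y))\to0$. A compact set $\Omega\subset X^{\N_0}$ is a \emph{$g$-system} if
\begin{description}
\item[(M1)] $\pi_0\Omega=X$ and $\sigma\Omega\subset\Omega$;
\item[(M2)] $F_\tau\Omega\subset\Omega$ for all $\tau$;
\item[(M3)] whenever $\omega\in\Omega$, $K\subset X$ is compact and $\omega_0$ is a stable value of $g|_K$, there is $y\in K$ with $g(y)=\omega_0$ and $(y,\omega)\in\Omega$.
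\end{description}
\end{definition}

Condition (M3) is void if $g(X)$ has empty interior, for instance if $g$ is constant. In that case the definition never requires a future that is available after one history to be available after a longer one, unless that future is a $g$-orbit.

\begin{example}\label{ex:dev}
Let $g$ be a continuous selection of $\Gamma\in\G$. A path \emph{deviates} at time $j$ if $\omega_{j+1}\ne g(\omega_j)$. For $n\in\N$, let $\Omega^n$ be the set of paths in $\PP(\Gamma)$ that deviate at most $n$ times. This set is closed. Shifting, falling back and prefixing a $g$-preimage create no deviation, so $\Omega^n$ is a $g$-system. Moreover, $\pi_n\Omega^n=\pi_n\PP(\Gamma)$.
\end{example}

\section{Main results}\label{sec:3}

We first determine the possible limits in dimension at least two.

\begin{theorem}\label{thm:closure}
Let $m\ge2$, let $g$ be a policy and let $\Omega\subset X^{\N_0}$. The following assertions are equivalent:
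\begin{description}
\item[$(a)$] $\PP(\Gamma_k)\to\Omega$ for some sequence in $\G$ that retains $g$.
\item[$(b)$] The same holds with each $\Gamma_k$ continuous and each $\Gamma_k(y)$ a point or a segment.
\item[$(c)$] $\Omega$ is a $g$-system.
\end{description}
\end{theorem}

\begin{proof}
Implication $(b)\Rightarrow(a)$ is trivial.

$(a)\Rightarrow(c)$ Condition (M1) is in Proposition~\ref{prop:hypo}. There are $\varepsilon_k\to0$ such that the mappings $G_k(y):=\Gamma_k(y)\cap\B(g(y),\varepsilon_k)$ belong to $\G$. Fix $\omega\in\Omega$ and $\omega^k\in\PP(\Gamma_k)$ with $\omega^k\to\omega$.

For (M2), let $\tau=n+t$. Follow $\omega^k$ up to time $n$, move to a point of $(1-t)G_k(\omega^k_n)+t\omega^k_{n+1}$, and then continue along $G_k$. These are $\Gamma_k$-paths, and they converge to $F_\tau\omega$.

For (M3), Proposition~\ref{prop:sv}$(a)$ gives $y^k\in K$ with $\omega_0^k\in G_k(y^k)$ for large $k$. Any cluster point $y$ of $\{y^k\}$ satisfies $g(y)=\omega_0$ and $(y,\omega)\in\Omega$.

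$(c)\Rightarrow(b)$ Fix $T\in\N$ and $\eta>0$. We will encode finitely many paths of $\Omega$ by chains of marked states, and let all other states follow a policy $h$ close to $g$. The main task is to ensure that $h$ leads into a marked state only through a past that $\Omega$ permits.

\emph{Step 1: a grid.} There is a countable dense set $\Omega'\subset\Omega$ such that $\sigma\Omega'\subset\Omega'$ and, for each $\omega\in\Omega'$,
\begin{equation}\label{eq:dense}
\{y\in g^{-1}(\omega_0)\colon(y,\omega)\in\Omega'\}\ \mbox{ is dense in }\ \{y\in g^{-1}(\omega_0)\colon(y,\omega)\in\Omega\}.
\end{equation}
To obtain it, start from a countable dense set, add the shift and countably many prefixes of each element, repeat, and take the union. Choose a grid of congruent open cubes of diameter $\eta$, translated so that each of the countably many points $\omega_0$, $\omega\in\Omega'$, lies in an open cube. Only the finitely many cubes that meet $X$ will be used.

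For a cube $Q$, each component $V$ of $g^{-1}(Q)$ is open in $X$, and $g(\overline V\setminus V)\subset\partial Q$. The set $V\cap\inte X$ is connected, since an arc in $V$ can be pushed slightly towards an interior point of $X$. Call $V$ \emph{essential} if every point of $Q$ is a stable value of $g|_{\overline V}$.

\emph{Step 2: removing inessential preimages.} Let $z_Q$ be the center of $Q$, and take $0<r<\eta$ with $\B(z_Q,2r)\subset Q$. By compactness, only finitely many components of $g^{-1}(Q)$ meet $g^{-1}(\B(z_Q,2r))$. On each of them that is not essential, replace $g$ by the function $\overline V\to\partial Q$ of Proposition~\ref{prop:sv}$(c)$. Doing so for all cubes gives a continuous $g_1\colon X\to\R^m$ with $\|g_1-g\|\le\eta$. For each $Q$, the set $g_1^{-1}(\B(z_Q,2r))$ is covered by essential components of $g^{-1}(Q)$.

Take a polynomial map $g_2\colon\R^m\to\R^m$ with $|g_2-g_1|<r$ on $X$. Let $C_Q$ be the set of regular values of $g_2$ in $\B(z_Q,r)\setminus g_2(\partial X)$. This set is infinite, by Sard's theorem and because $g_2(\partial X)$ is Lebesgue null. For $c\in C_Q$, the set $X\cap g_2^{-1}(c)$ is finite, lies in $\inte X$, and is covered by essential components of $g^{-1}(Q)$.

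\emph{Step 3: a forest of labels.} Choose a finite $N\subset\Omega'$ such that $\pi_TN$ is $\eta$-dense in $\pi_T\Omega$. We build a finite forest. Each node $a$ has a depth in $\{0,\dots,T\}$ and a label $\ell(a)\in\Omega'$, and $Q_a$ denotes the cube containing the initial state $\ell(a)_0$. The roots, of depth $0$, are the pairs $a=(\omega,j)$ with $\omega\in N$ and $0\le j\le T$, labeled by $\ell(a)=\sigma^j\omega$. If $j<T$, the root $a^+:=(\omega,j+1)$ is called the successor of $a$.

Once the nodes of depth $i$ are defined, give each of them a point $c_a\in C_{Q_a}$ different from all those already chosen. If $i<T$, give $a$ one child $b$ for each point $x_b\in X\cap g_2^{-1}(c_a)$. Let $V_b$ be the component of $g^{-1}(Q_a)$ containing $x_b$. It is essential, so (M3) gives $y\in\overline{V_b}$ with $g(y)=\ell(a)_0$ and $(y,\ell(a))\in\Omega$. As $g(y)\in Q_a$, we have $y\in V_b$. By~\eqref{eq:dense}, we may choose such a $y\in V_b$ with $(y,\ell(a))\in\Omega'$, and we set $\ell(b):=(y,\ell(a))$. In particular, $V_b\cap Q_b$ is a nonempty open subset of $X$. The points $x_b$ are distinct, because the $c_a$ are.

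Finally, choose distinct points $p_a\in Q_a\cap\inte X$ for all nodes, with $p_b\in V_b$ whenever $b$ is not a root. Let $Z_i$ be the set of points $p_a$ of depth $i$, and let $Z:=Z_0\cup\dots\cup Z_{T-1}$.

\emph{Step 4: the policy $h$.} Since $m\ge2$, the compactly supported homeomorphisms of a connected open subset of $\R^m$ act transitively on its ordered $n$-tuples of distinct points, for every $n$; see~\cite{MV94}. Apply this in each cube, and in each of the sets $V_b\cap\inte X$, any two of which are equal or disjoint. We obtain homeomorphisms $\phi$ of $\R^m$ and $\psi$ of $X$ such that
\[
\phi(c_a)=p_a,\qquad\psi(p_b)=x_b,\qquad\|\phi-\mathrm{id}\|\le\eta,\qquad\|g\circ\psi-g\|\le\eta .
\]
The last bound holds because $\psi$ preserves each $V_b$, is the identity elsewhere, and $g(V_b)$ lies in one cube. Set $h:=\operatorname{proj}_X\circ\,\phi\circ g_2\circ\psi$. Then $\|h-g\|\le4\eta$. An interior point of $X$ is the projection of no other point. Hence $h(y)=p_a$ iff $g_2(\psi(y))=c_a$, and therefore
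\begin{equation}\label{eq:pre}
h^{-1}(p_a)=\{p_b\colon b\mbox{ is a child of }a\}\quad\mbox{whenever }p_a\in Z.
\end{equation}
Thus $h^{-i}(Z_0)=Z_i$ for $i\le T$, and $h(Z_0)\cap Z=\emptyset$.

Each $p\in Z_0$ has a neighborhood that $h$ maps into a ball centered at $h(p)$, of diameter less than $\eta$ and disjoint from $Z$. Take these neighborhoods disjoint. In each of them, use a cutoff function to interpolate between $h$ and a generic point of that ball lying in $X$. This preserves~\eqref{eq:pre}, gives $\|h-g\|\le5\eta$, and achieves that
\begin{equation}\label{eq:lines}
\mbox{no point of $h(Z_0)$ lies on a line through two points of $Z$.}
\end{equation}
Here we have used $m\ge2$ again.

\emph{Step 5: the paths.} Define $\Delta\in\G$ by $\Delta(p_a):=[h(p_a),p_{a^+}]$ if $a$ is a root with a successor, and $\Delta(y):=\{h(y)\}$ at all other states. Let $\kappa$ be the modulus of continuity of $g$, and define the nondecreasing sequence $e_0:=\eta$, $e_{i+1}:=5\eta+\kappa(e_i)$. We claim that the Hausdorff distance between $\pi_T\PP(\Delta)$ and $\pi_T\Omega$ is at most $e_T$.

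For $\omega\in N$, the $\Delta$-path $(p_{(\omega,0)},\dots,p_{(\omega,T)})$ is within $\eta$ of $\pi_T\omega$. So each point of $\pi_T\Omega$ is within $2\eta\le e_T$ of $\pi_T\PP(\Delta)$.

Conversely, let $(y_0,\dots,y_T)$ be a $\Delta$-path. If it avoids $Z_0$, it follows $h$, and it is within $e_T$ of the $g$-orbit of $y_0$. That orbit lies in $\Omega$ by (M1) and (M2).

Otherwise, let $i$ be the first index with $y_i\in Z_0$, say $y_i=p_a$. By~\eqref{eq:pre}, the states $y_0,\dots,y_i$ are the points of a chain of nodes $b,\dots,a$, each a child of the next. Let $\omega:=\ell(b)$, and let $n\le T$ be maximal such that $y_i,\dots,y_n$ are the points of $a,a^+,a^{++},\dots$. For $j\le n$, the node at $y_j$ has label $\sigma^j\omega$, so $|y_j-\omega_j|\le\eta$. If $n=T$, we are done.

If $n<T$, write $y_n=p_d$. Either $y_{n+1}=h(y_n)$, in which case we put $t=0$, or
\[
y_{n+1}=(1-t)h(y_n)+tp_{d^+}\quad\mbox{with }0<t<1\mbox{ and }|p_{d^+}-\omega_{n+1}|\le\eta .
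\]
In both cases $y_{n+1}\notin Z$ by~\eqref{eq:lines}. Hence $h^l(y_{n+1})\notin Z_0$ for $0\le l<T$, and the rest of the path follows $h$. The state $y_{n+1}$ is within $e_1$ of $(F_{n+t}\omega)_{n+1}$, and by induction $y_{n+l}$ is within $e_l$ of $(F_{n+t}\omega)_{n+l}$. Since $F_{n+t}\omega\in\Omega$ by (M2), the claim follows.

\emph{Step 6: continuity.} For $s>0$, put
\[
f_s(y):=h(y)+\sum\nolimits_a\max\{0,1-|y-p_a|/s\}\,(p_{a^+}-h(y)),\qquad\Delta_s(y):=[h(y),f_s(y)],
\]
where the sum is over the roots with a successor. For small $s$, at most one term is nonzero at each $y$, and $\Delta_s$ is a continuous member of $\G$. As $s\downarrow0$, the sets $\gph\Delta_s$ decrease to $\gph\Delta$. So the compact sets $\pi_T\PP(\Delta_s)$ decrease, and hence converge, to $\pi_T\PP(\Delta)$.

For fixed $T$ we have $e_T\to0$ as $\eta\to0$. Taking $T=k$, then $\eta$ small and then $s$ small, we obtain $\Gamma_k:=\Delta_s$ with $\|h-g\|\le1/k$ and with $\pi_k\PP(\Gamma_k)$ at Hausdorff distance at most $1/k$ from $\pi_k\Omega$. This proves $(b)$.
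\end{proof}

\begin{remark}
The marked chains in Step~5 follow the function $f_s$, and $\PP(f_s)\subset\PP(\Delta_s)$. So every $g$-system is also a limit of the orbit sets of continuous single-valued maps $X\to X$.
\end{remark}

On the line, memory is confined to countably many states. This requires neither continuity nor a retained policy.

\begin{theorem}\label{thm:line}
Let $m=1$, $\Gamma_k\in\G$ and $\PP(\Gamma_k)\to\Omega$. There is a countable set $C\subset X$ such that, for all $n\in\N$,
\[
\omega,\xi\in\Omega\ \mbox{ and }\ \omega_n=\xi_0\notin C\quad\Longrightarrow\quad(\omega_0,\dots,\omega_{n-1},\xi_0,\xi_1,\dots)\in\Omega .
\]
\end{theorem}

\begin{proof}
For a finite tuple $\mathbf U=(U_0,\dots,U_n)$ of open intervals with rational endpoints, let
\[
I_k(\mathbf U):=\{\zeta_n\colon\zeta\in\PP(\Gamma_k),\ \zeta_j\in U_j\mbox{ for }j\le n\}.
\]
We have $I_k(U_0)=U_0\cap X$ and $I_k(U_0,\dots,U_n)=U_n\cap\Gamma_k(I_k(U_0,\dots,U_{n-1}))$. Hence all these sets are intervals, possibly empty. By a diagonal argument, we may assume that $I_k(\mathbf U)\to I(\mathbf U)$ for every $\mathbf U$. Each $I(\mathbf U)$ is a closed interval or is empty. Let $C$ be the set of all their endpoints.

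Take $\omega,\xi$ as in the statement, and $\mathbf U$ with $\omega_j\in U_j$ for $j\le n$. Since $\omega$ is a limit of $\Gamma_k$-paths, $\omega_n\in I(\mathbf U)$. It is not an endpoint, so a fixed neighborhood of $\omega_n$ lies in $I_k(\mathbf U)$ for large $k$. Take $\xi^k\in\PP(\Gamma_k)$ converging to $\xi$. Then $\xi_0^k\in I_k(\mathbf U)$ for large $k$, so $\xi^k$ has a $\Gamma_k$-feasible past in $U_0\times\dots\times U_{n-1}$. In the limit, $(y_0,\dots,y_{n-1},\xi_0,\xi_1,\dots)\in\Omega$ for some $y_j\in\overline{U_j}$. Shrink the $U_j$ and use that $\Omega$ is closed.
\end{proof}

We now ask when the only possible limit is $\PP(\Gamma)$. For a continuous $\Gamma\in\G$, define the set of decision states and the set of states that can precede a decision:
\begin{align*}
D&:=\{y\in X\colon\Gamma(y)\mbox{ is not a singleton}\},\\
E&:=\{\omega_0\colon\omega\in\PP(\Gamma),\ \omega_j\in D\mbox{ for some }j\ge1\}.
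\end{align*}
Both are open in $X$, by lower semicontinuity. All our sufficient conditions come from the following covering criterion.

\begin{proposition}\label{prop:cover}
Let $\Gamma_k\gto\Gamma$ in $\G$, with $\Gamma$ continuous. Suppose that for all open $U\subset E$ and $U'\subset X$ such that $U\times U'$ meets $\gph\Gamma$, there is a nonempty open $W\subset U'$ with $W\subset\Gamma_k(U)$ for all large $k$. Then $\PP(\Gamma_k)\to\PP(\Gamma)$.
\end{proposition}

\begin{proof}
Fix $\omega\in\PP(\Gamma)$ and $T\in\N$. Let $n$ be the last index below $T$ with $\omega_n\in D$, or $n=0$ if there is none. It suffices to approximate $\pi_{n+1}\omega$ by $\Gamma_k$-paths. Indeed, $\Gamma(\omega_j)$ is a singleton for $n<j<T$, so any continuations of such paths converge to $\omega$ up to time $T$.

Let $U_j$ be open neighborhoods of $\omega_j$ for $j\le n+1$. Shrinking them backwards, we may assume that $U_j\subset E$ for $j<n$, and that $\Gamma(y)$ meets $U_{j+1}$ for all $y\in U_j$ and $j\le n$. Starting from $W_0:=U_0$, the hypothesis gives nonempty open sets $W_j\subset U_j$ with $W_{j+1}\subset\Gamma_k(W_j)$ for $j<n$ and large $k$. The open set $W_n\times U_{n+1}$ meets $\gph\Gamma$, so it meets $\gph\Gamma_k$ for large $k$. Choosing predecessors in $W_{n-1},\dots,W_0$ gives a $\Gamma_k$-path in $U_0\times\dots\times U_{n+1}$.
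\end{proof}

\begin{theorem}\label{thm:stable}
Let $\Gamma\in\G$ be continuous. The following assertions are equivalent:
\begin{description}
\item[$(a)$] Every sequence in $\G$ with $\Gamma_k\gto\Gamma$ satisfies $(\Theta_T)$ for all $T\in\N$.
\item[$(b)$] For every sequence of continuous $\Gamma_k\in\G$ with $\Gamma_k\gto\Gamma$ and every continuous return $v$, one has $\mu_T^k\hto\mu_T$ for all $T\in\N$.
\item[$(c)$] According to the dimension, the following condition holds.
\begin{description}
\item[$m=1$:] There is no nonempty open interval $I\subset E$ such that $\Gamma(I)$ is a singleton.
\item[$m\ge2$:] $D\cap E=\emptyset$, and the function defined by $\Gamma$ on $E$ has a stable value on every closed ball of positive radius contained in $E$.
\end{description}
\end{description}
If $\beta<1$, then ``for all $T\in\N$'' may be replaced in $(b)$ by ``for $T=\infty$''.
\end{theorem}

\begin{proof}
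Implication $(a)\Rightarrow(b)$ follows from Proposition~\ref{prop:hypo}, also for $T=\infty$.

$(c)\Rightarrow(a)$ We check the hypothesis of Proposition~\ref{prop:cover}. Let $m=1$. We may take $U$ and $U'$ to be intervals. By $(c)$, $\Gamma(U)$ is a nondegenerate interval, so $\Gamma(U)\cap U'$ contains two points $z_1<z_2$. The intervals $\Gamma_k(U)$ contain points tending to $z_1$ and to $z_2$. Hence they eventually contain the middle third of $[z_1,z_2]$.

Let $m\ge2$, and let $g$ be a continuous selection of $\Gamma$. There is a closed ball $K\subset U$ of positive radius with $g(K)\subset U'$. By $(c)$, $g|_K$ has a stable value $z\in U'$. Since $\Gamma$ is single-valued on $K$, graphical convergence and compactness give
\[
\sup\{|x-g(y)|\colon y\in K,\ x\in\Gamma_k(y)\}\to0.
\]
By Proposition~\ref{prop:sv}$(a)$, a fixed ball around $z$ lies in $\Gamma_k(K)$ for large $k$.

$(b)\Rightarrow(c)$ Suppose that $(c)$ fails. It is enough to find continuous $\Gamma_k\gto\Gamma$ with $\PP(\Gamma_k)\to\Omega$, a continuous selection $f$ of $\Gamma$, and a state $y_0$ whose $f$-orbit is not in $\Omega$. Indeed, some initial segment of that orbit then starts no path of the closed set $\Omega$. For $v(y,z):=-|z-f(y)|$ we get $\mu_T^\Omega(y_0)<0=\mu_T(y_0)$ for all large $T$, and for $T=\infty$ if $\beta<1$. By Proposition~\ref{prop:hypo}, this contradicts $(b)$. There are three cases.

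\emph{Case 1: $m=1$ and $\Gamma(I)$ is a singleton for an open interval $I\subset E$.} Take $y_0\in I$, and let $y_0,\dots,y_n$ be the unique path up to its first entry into $D$. Then $n\ge1$. Choose continuous selections $f,g$ of $\Gamma$ with $f(y_n)\ne g(y_n)$, and put
\[
\Gamma_k(y):=g(y)+\min\{1,k|y-y_n|\}\,(\Gamma(y)-g(y)).
\]
These mappings are continuous and contained in $\Gamma$, and $\Gamma_k\gto\Gamma$ by lower semicontinuity. Every $\Gamma_k$-path from $I$ is at $y_n$ at time $n$, and so at $g(y_n)$ at time $n+1$. Hence no subsequential limit $\Omega$ contains the $f$-orbit of $y_0$.

\emph{Case 2: $m\ge2$ and $D\cap E\ne\emptyset$.} There is a $\Gamma$-path $y_0,\dots,y_n$, $n\ge1$, whose endpoints are in $D$ and whose intermediate states are not. Choose continuous selections $f,g$ of $\Gamma$ with $f(y_0)=y_1\ne g(y_0)$ and $f(y_n)\ne g(y_n)$. These requirements are compatible also when $y_n=y_0$. The $f$-orbit of $y_0$ deviates from $g$ at times $0$ and $n$, so it is not in the $g$-system $\Omega^1$ of Example~\ref{ex:dev}. As $\pi_1\Omega^1=\gph\Gamma$, Theorem~\ref{thm:closure} and Proposition~\ref{prop:hypo} supply the sequence.

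\emph{Case 3: $m\ge2$, $D\cap E=\emptyset$, and there is no stable value on some closed ball $K\subset E$.} Let $g$ be a continuous selection of $\Gamma$, and put
\[
\Omega:=\{\omega\in\Omega^1\colon\sigma^i\omega\mbox{ is a $g$-orbit whenever }\omega_i\in\inte K\}.
\]
This set is closed and shift-invariant. Also $\pi_1\Omega=\gph\Gamma$, because $\Gamma$ is single-valued on $K$. Condition (M2) follows from~\eqref{eq:F2}, since each $F_\tau$ fixes the $g$-orbits. If $\omega\in\Omega$ and $\omega_0$ is a stable value of $g|_{K'}$, Proposition~\ref{prop:sv}$(b)$ gives $y\in K'\setminus\inte K$ with $g(y)=\omega_0$, and then $(y,\omega)\in\Omega$. Thus $\Omega$ is a $g$-system, and Theorem~\ref{thm:closure} applies. Let $y_0$ be the center of $K$, let $y_n$ be the first state of its $g$-orbit in $D$, and choose $f$ with $f(y_n)\ne g(y_n)$. The $f$-orbit of $y_0$ is not in $\Omega$.
\end{proof}

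\begin{remark}
We comment on the hypotheses of Theorems~\ref{thm:line} and~\ref{thm:stable}.
\begin{enumerate}
\item If no value of $\Gamma$ is a singleton, then $D=E=X$. So condition $(c)$ holds for $m=1$ and fails for $m\ge2$.
\item Convexity of the values of $\Gamma_k$ cannot be dropped on the line. Let $A_k,A_k'\subset X=[0,1]$ be disjoint finite sets converging to $X$, with $0\in A_k'$. Put $\Gamma_k(y)=A_k'$ for $y\in A_k$, and $\Gamma_k(y)=\{0\}$ otherwise. Then $\Gamma_k\gto\Gamma\equiv X$, but $\PP(\Gamma_k)\to X\times X\times\{(0,0,\dots)\}$.
\item The exceptional set in Theorem~\ref{thm:line} cannot always be empty. Let $\Gamma(y)=[\min\{1,2-2y\},1]$ on $[0,1]$ and $g\equiv1$. Case~1 produces a limit in which the moves from $0$ to $1$ and from $1$ to $0$ are both feasible, while the path $(0,1,0)$ is not.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec:4}

\subsection{Limits of discounted value functions}

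In this subsection $\beta<1$ and $T=\infty$, and we omit the index $T$. For a bounded upper semicontinuous (usc) function $w\colon X\to\R$, let
\[
(Bw)(y):=\max_{z\in\Gamma(y)}\{v(y,z)+\beta w(z)\}.
\]
The value function $\mu$ is the unique such solution of $w=Bw$. For a policy $g$, let $u_g(y)$ be the value of $J$ on the $g$-orbit of $y$.

It is a familiar principle that upper limits of value functions are subsolutions~\cite{BP87}. The next theorem provides a converse. Its proof attains a prescribed value by means of suitable continuation paths, in the spirit of self-generation in repeated games~\cite{APS90}.

\begin{theorem}\label{thm:values}
Let $m\ge2$, let $g$ be a continuous selection of $\Gamma\in\G$, and let $w\colon X\to\R$. There is a sequence in $\G$ that retains $g$, with $\Gamma_k\gto\Gamma$ and $\mu^k\hto w$, iff $w$ is bounded and usc and satisfies
\begin{description}
\item[$(i)$] $Bu_g\le w\le Bw$;
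\item[$(ii)$] whenever $K\subset X$ is compact and $z$ is a stable value of $g|_K$, there is $y\in K$ with $g(y)=z$ and $w(y)\ge v(y,z)+\beta w(z)$.
\end{description}
The mappings $\Gamma_k$ can then be taken continuous.
\end{theorem}

\begin{proof}
We first prove necessity. Along a subsequence, $\PP(\Gamma_k)$ converges to a $g$-system $\Omega$ with $\pi_1\Omega=\gph\Gamma$. Then $w=\mu^\Omega$, which is bounded and usc. Shifting an optimal path gives $w\le Bw$. By (M2) with $\tau=1$, the set $\Omega$ contains all the paths
\begin{equation}\label{eq:one}
(y,z,g(z),g^2(z),\dots),\qquad z\in\Gamma(y).
\end{equation}
Hence $w\ge Bu_g$. Applying (M3) to an optimal path from $z$ gives $(ii)$.

For sufficiency, define
\begin{align*}
A&:=\{\omega\in\PP(\Gamma)\colon J(F_\tau\omega)\le w(\omega_0)\mbox{ for all }\tau\in[0,\infty]\},\\
\Omega&:=\{\omega\colon\sigma^i\omega\in A\mbox{ for all }i\in\N_0\}.
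\end{align*}
These sets are compact because $w$ is usc. By Theorem~\ref{thm:closure} and Proposition~\ref{prop:hypo}, it suffices to show that $\Omega$ is a $g$-system with $\pi_1\Omega=\gph\Gamma$ and $\mu^\Omega=w$.

The family~\eqref{eq:one} contains the $g$-orbits and is invariant under $\sigma$ and under each $F_\tau$. Since $Bu_g\le w$, it is contained in $\Omega$. This gives $\pi_1\Omega=\gph\Gamma$ and (M1). By~\eqref{eq:F1} we have $F_\tau A\subset A$, and then~\eqref{eq:F2} gives (M2). For (M3), let $\omega\in\Omega$ and take the point $y$ given by $(ii)$ for $z=\omega_0$. By~\eqref{eq:F3},
\[
J(F_\tau(y,\omega))\le v(y,\omega_0)+\beta w(\omega_0)\le w(y)\quad\mbox{for all }\tau,
\]
so $(y,\omega)\in\Omega$.

Clearly $\mu^\Omega\le w$. To prove equality, fix $y$. Since $w\le Bw$, there is $\xi\in\PP(\Gamma)$ with $\xi_0=y$ and $w(\xi_j)\le v(\xi_j,\xi_{j+1})+\beta w(\xi_{j+1})$ for all $j$. Therefore
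\begin{equation}\label{eq:greedy}
w(y)\le J_i(\xi)+\beta^iw(\xi_i)\quad\mbox{for all }i\in\N_0.
\end{equation}
Letting $i\to\infty$ gives $J(F_\infty\xi)\ge w(y)$, whereas $J(F_0\xi)=u_g(y)\le (Bu_g)(y)\le w(y)$. By continuity, there is a least $\theta\in[0,\infty]$ with $J(F_\theta\xi)=w(y)$. For $i\in\N_0$ and $i\le\tau\le\theta$, it follows that
\[
J_i(\xi)+\beta^iJ(F_{\tau-i}\sigma^i\xi)=J(F_\tau\xi)\le w(y).
\]
Comparing with~\eqref{eq:greedy}, we get $J(F_{\tau-i}\sigma^i\xi)\le w(\xi_i)$. By~\eqref{eq:F1} and~\eqref{eq:F2}, this shows that $\sigma^iF_\theta\xi\in A$ for $i\le\theta$. The remaining shifts are $g$-orbits. Hence $F_\theta\xi\in\Omega$ and $\mu^\Omega(y)=w(y)$.
\end{proof}

\begin{remark}
Let $0\in X$ and $g(y)=\alpha y$. For $\alpha=0$, condition $(ii)$ is void. For $0<\alpha\le1$, as in a model with depreciation, Brouwer's theorem shows that the stable values of $g|_K$ are the points of $\alpha\inte K$. So $(ii)$ says that $w(y)\ge v(y,\alpha y)+\beta w(\alpha y)$ for all $y\in\inte X$.
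\end{remark}

When a constant policy is feasible and is the worst one, the description covers all graphical approximations. More generally, we have the following result.

\begin{corollary}\label{cor:all}
Let $m\ge2$, and let $g$ be a continuous selection of $\Gamma\in\G$ with $\inte g(X)=\emptyset$ and $u_g(\omega_0)\le J(\omega)$ for all $\omega\in\PP(\Gamma)$. Then the hypo-limits of $\{\mu^k\}$, over all sequences in $\G$ with $\Gamma_k\gto\Gamma$, are exactly the bounded usc functions $w$ with $Bu_g\le w\le Bw$.
\end{corollary}

\begin{proof}
Each such $w$ is a hypo-limit by Theorem~\ref{thm:values}, since $(ii)$ is void. Conversely, by Proposition~\ref{prop:hypo} a hypo-limit has the form $w=\mu^\Omega$, with $\sigma\Omega\subset\Omega\subset\PP(\Gamma)$ and $\pi_1\Omega=\gph\Gamma$. Thus $w\le Bw$. Each $(y,z)\in\gph\Gamma$ starts a path of $\Omega$, whose return is at least $v(y,z)+\beta u_g(z)$. Thus $w\ge Bu_g$.
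\end{proof}

\begin{example}
Let $X=[0,1]^m$ and $\Gamma\equiv X$, and let $v(y,z)$ be the first coordinate of $z$. Then $\mu\equiv1/(1-\beta)$. For $m=1$, this is the only possible hypo-limit, by Theorem~\ref{thm:stable}. For $m\ge2$, Corollary~\ref{cor:all} applies with $g\equiv0$ and $Bu_g\equiv1$. Every constant in $[1,1/(1-\beta)]$ is a hypo-limit, and so is every usc function $X\to[1,1+\beta]$.
\end{example}

\subsection{Stability of finite-horizon models}

In dimension at least two, the conditions $(\Theta_T)$ form a strict hierarchy, and the value functions detect each level.

\begin{corollary}\label{cor:hier}
Let $m\ge2$, and let $\Gamma\in\G$ be continuous with no singleton values. There is a continuous return $v$ with the following property. For each $n\in\N$, some sequence of continuous $\Gamma_k\in\G$ with $\Gamma_k\gto\Gamma$ retains a policy and satisfies $(\Theta_n)$, while for every $T>n$ the functions $\mu_T^k$ hypo-converge to a function that is strictly below $\mu_T$ at every state. In particular, $(\Theta_{n+1})$ fails.
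\end{corollary}

\begin{proof}
Let $g$ be a continuous selection of $\Gamma$. Put $\delta:=\min_y\max_{z\in\Gamma(y)}|z-g(y)|>0$ and $v(y,z):=\min\{1,|z-g(y)|/\delta\}$. Apply Theorem~\ref{thm:closure} to the $g$-system $\Omega^n$ of Example~\ref{ex:dev}. Then $(\Theta_n)$ holds. For $T>n$ we have $\mu_T\equiv\sum_{j<T}\beta^j$ and $\mu_T^{\Omega^n}\equiv\sum_{j<n}\beta^j$.
\end{proof}

Stability in higher dimensions therefore requires information on the approximations. Each of the following one-step conditions makes the hypothesis $(\Theta_T)$ of~\cite{CFL26} automatic for all horizons.

\begin{corollary}\label{cor:suff}
Let $\Gamma_k\gto\Gamma$ in $\G$, where $\Gamma$ is continuous and $\inte\Gamma(y)\ne\emptyset$ for all $y$. Then $\PP(\Gamma_k)\to\PP(\Gamma)$, and $\mu_T^k\hto\mu_T$ for every $T$, in each of the following cases:
\begin{description}
\item[$(a)$] For every $y$, the set $(\cli\Gamma_k)(y)$ contains $m$ affinely independent points.
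\item[$(b)$] $($Free disposal$)$ $X\subset\R^m_+$, and $z'\in\Gamma_k(y)$ whenever $z\in\Gamma_k(y)$ and $0\le z'\le z$ coordinatewise.
\end{description}
\end{corollary}

\begin{proof}
Let $U\times U'$ be open and meet $\gph\Gamma$. Choose $y\in U$ and $z\in U'\cap\inte\Gamma(y)$. In case $(a)$, take $z$ outside the affine hull of the $m$ given points. There are $(y^k,z^k)\in\gph\Gamma_k$ converging to $(y,z)$. The sets $\Gamma_k(y^k)$ contain polytopes whose vertices converge to those of an $m$-dimensional polytope $S$ with vertex $z$. In case $(a)$ these are simplices, and in case $(b)$ they are the boxes $\{z'\colon0\le z'\le z^k\}$. Any closed ball in $U'\cap\inte S$ therefore lies in $\Gamma_k(U)$ for large $k$. Apply Propositions~\ref{prop:cover} and~\ref{prop:hypo}.
\end{proof}

\begin{remark}
For $m\ge2$, the number $m$ in part $(a)$ cannot be replaced by $m-1$. Let $\Gamma_k'$ be the sequence of Corollary~\ref{cor:hier} for $\Gamma'\equiv[0,1]^2$ and $n=1$. On $X=[0,1]^2\times[0,1]^{m-2}$, put $\Gamma_k(y',y''):=\Gamma_k'(y')\times[0,1]^{m-2}$. Then $\Gamma_k\gto\Gamma\equiv X$, and each value of the continuous inner limit contains a cube of dimension $m-2$, but $(\Theta_2)$ fails.
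\end{remark}

\section{Conclusions}\label{sec:5}

For convex-valued constraints, the effect of graphical convergence on a dynamic programming model depends on the dimension of the state. With one state variable and a continuous limit mapping, the model is stable unless an interval of states collapses to a single point before a decision. With two or more, it is unstable as soon as one path involves two decisions. The limits are then models with memory, and their value functions need only be subsolutions of Bellman's equation.

Two questions are not settled here. Theorem~\ref{thm:closure} describes the limits of sequences that retain a continuous policy, and we do not have an intrinsic description of the limiting path sets of arbitrary sequences in $\G$. Theorem~\ref{thm:stable} allows arbitrary sequences in $\G$, but it assumes that $\Gamma$ is continuous, and we have not characterized the stable discontinuous mappings.

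\end{document}
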